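# One gradient step is enough: a short proof that the RYU ball is safe

Claude

*Autonomous unpublished manuscript*

**Abstract.** The "RYU" ball of Tran, Elvira, Dang and Herzet is a region guaranteed to contain the dual solution of a composite optimization problem with a Lipschitz-smooth loss. We give a short proof of this guarantee, starting from the definition of the dual function. One gradient step on the Lagrangian shows that the dual function is an infimum of concave quadratics with the same curvature, and the theorem follows from this formula. The proof uses no duality theorem, no subdifferential and no theorem on convex conjugates. It requires neither convexity of the objective nor existence of a primal minimizer.

## 1. Introduction

### 1.1. Context and state of the art

This note concerns composite problems of the form

$$
\text{minimize}\quad P(\mathbf x)\triangleq f(\mathbf{Ax})+g(\mathbf x)\quad\text{over }\mathbf x\in\mathbb R^n, \tag{P}
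$$

where $\mathbf A\in\mathbb R^{m\times n}$ and the gradient of $f$ is $\alpha^{-1}$-Lipschitz. The associated dual problem is

$$
\mathbf u^\star=\operatorname*{arg\,max}_{\mathbf u\in\mathbb R^m}\ D(\mathbf u)\triangleq-f^*(-\mathbf u)-g^*(\mathbf A^{\mathsf T}\mathbf u). \tag{D}
$$

A set known to contain $\mathbf u^\star$ is called "safe". Small safe sets are the basis of safe screening [4]. The standard example is the GAP ball [5, 7], with center $\mathbf u$ and squared radius $2\,\mathrm{GAP}(\mathbf x,\mathbf u)/\alpha$, where $\mathrm{GAP}(\mathbf x,\mathbf u)\triangleq P(\mathbf x)-D(\mathbf u)$.

For closed, proper, convex $f$ and $g$, Tran, Elvira, Dang and Herzet [11, Theorem 4.1] found a safe ball inside the GAP ball, with at most half its squared radius. Safeness of this "RYU" ball is equivalent to

$$
\|\mathbf u^\star-\mathbf u\|_2^2+\|\mathbf u^\star+\nabla f(\mathbf{Ax})\|_2^2\le\frac{2\,\mathrm{GAP}(\mathbf x,\mathbf u)}{\alpha}. \tag{1.1}
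$$

Their proof applies a refined Fenchel–Young inequality twice and links the two applications by strong duality.

The arguments of Yamada and Yamada [12] and Antil [1] suggest a second route, which requires two facts:

- **(F1)** $D$ is $\alpha$-strongly concave, that is, $D+\frac\alpha2\|\cdot\|_2^2$ is concave.
- **(F2)** $D(\mathbf w)\le P(\mathbf x)-\frac\alpha2\|\mathbf w+\nabla f(\mathbf{Ax})\|_2^2$ for all $\mathbf x$ and $\mathbf w$.

Fact (F1) is usually obtained from the correspondence between smoothness and strong convexity under conjugation [3, Theorem 5.26]. Fact (F2) is the key lemma of [11], their Lemma B.2.

### 1.2. Contributions

We derive the theorem from the single formula

$$
D(\mathbf w)=\inf_{\mathbf y\in\operatorname{dom}(g),\ \mathbf z\in\mathbb R^m}\Big\{f(\mathbf z)+g(\mathbf y)+\langle\mathbf w\mid\mathbf z-\mathbf{Ay}\rangle-\frac\alpha2\|\mathbf w+\nabla f(\mathbf z)\|_2^2\Big\}. \tag{1.2}
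$$

Without its last term, (1.2) is the definition of $D$. That term does not change the infimum, because a gradient step in $\mathbf z$ decreases the other terms by at least as much.

Both facts can be read from (1.2). Fact (F1) holds because the quadratic part in $\mathbf w$ is always $-\frac\alpha2\|\mathbf w\|_2^2$. Fact (F2) is the choice $(\mathbf y,\mathbf z)=(\mathbf x,\mathbf{Ax})$. One short computation thus replaces the prerequisites listed in Table 1.

| Argument | Conclusion | Prerequisites |
|---|---|---|
| Tran et al. [11] | RYU ball, for convex $f,g$ with a primal minimizer | Strong duality and its qualification condition; optimality conditions; both directions of the conjugate correspondence; $f^{**}=f$; subdifferential inversion |
| Yamada and Yamada [12] | A safe region for each upper bound on $D$ | Strong duality; optimality conditions; strong convexity of $f^*$; also (F2) to reach the RYU ball |
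| Antil [1] | The analogous ball for proximal problems | (F1) and (F2) to reach the RYU ball |
| This note | RYU ball, for smooth $f$ and proper $g$ | The descent lemma, proved in Appendix A |

*Table 1. Routes to the RYU ball and the results on which they depend.*

### 1.3. Paper organization

Sections 2 and 3 fix the notation and hypotheses. Section 4 states the theorem and compares its proof with earlier arguments. Appendices A and B contain the complete proof.

## 2. Notations

Bold letters stand for vectors and matrices, and $\langle\cdot\mid\cdot\rangle$ is the Euclidean inner product. For $h:\mathbb R^d\to\mathbb R\cup\{+\infty\}$, we write $\operatorname{dom}(h)$ for the set where $h$ is finite, and call $h$ proper if this set is nonempty. The conjugate of $h$ is $h^*(\mathbf s)\triangleq\sup_{\mathbf z}\{\langle\mathbf s\mid\mathbf z\rangle-h(\mathbf z)\}$.

## 3. Optimization framework

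We make two assumptions:

- **(A1)** $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper.
- **(A2)** $f:\mathbb R^m\to\mathbb R$ is differentiable and $\nabla f$ is $\alpha^{-1}$-Lipschitz for the Euclidean norm, where $\alpha>0$.

Both are among the hypotheses of [11]. Define the Lagrangian

$$
L(\mathbf y,\mathbf z,\mathbf w)\triangleq f(\mathbf z)+g(\mathbf y)+\langle\mathbf w\mid\mathbf z-\mathbf{Ay}\rangle .
$$

Throughout, $\mathbf y$ ranges over $\operatorname{dom}(g)=\operatorname{dom}(P)$ and $\mathbf z$ over $\mathbb R^m$. By the definition of the conjugates,

$$
D(\mathbf w)=\inf_{\mathbf z}\{f(\mathbf z)+\langle\mathbf w\mid\mathbf z\rangle\}+\inf_{\mathbf y}\{g(\mathbf y)-\langle\mathbf w\mid\mathbf{Ay}\rangle\}=\inf_{\mathbf y,\mathbf z}L(\mathbf y,\mathbf z,\mathbf w). \tag{3.1}
$$

As the infimum of a nonempty family of affine functions, $D$ is upper semicontinuous and never equals $+\infty$.

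## 4. The RYU ball and the connection with earlier proofs

The following statement contains [11, Theorem 4.1].

**Theorem 4.1 (RYU ball).** *Suppose that (A1)–(A2) hold, and let $(\mathbf x,\mathbf u)\in\operatorname{dom}(P)\times\operatorname{dom}(-D)$. Then $D$ has a unique maximizer $\mathbf u^\star$, and $\|\mathbf u^\star-\mathbf c_{\mathrm{RYU}}\|_2\le r_{\mathrm{RYU}}$, where*

$$
\mathbf c_{\mathrm{RYU}}\triangleq\frac12\big(\mathbf u-\nabla f(\mathbf{Ax})\big),\qquad
r_{\mathrm{RYU}}\triangleq\sqrt{\frac{\mathrm{GAP}(\mathbf x,\mathbf u)}{\alpha}-\frac{\|\mathbf u+\nabla f(\mathbf{Ax})\|_2^2}{4}} .
$$

*In particular, the expression under the square root is nonnegative.*

With $\mathbf v\triangleq-\nabla f(\mathbf{Ax})$, the proof in Appendix B deduces from (1.2) the chain

$$
D(\mathbf u)+\frac\alpha2\|\mathbf u-\mathbf u^\star\|_2^2\ \le\ D(\mathbf u^\star)\ \le\ P(\mathbf x)-\frac\alpha2\|\mathbf u^\star-\mathbf v\|_2^2 . \tag{4.1}
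$$

The rest of this section explains what the proof owes to earlier work and what it removes. None of this discussion is used in the proof.

### 4.1. The original proof

Both inequalities in (4.1) appear in [11]. There, the left one is obtained by applying (F2) at a primal minimizer $\mathbf x^\star$. This requires the identities $P(\mathbf x^\star)=D(\mathbf u^\star)$ and $\mathbf u^\star=-\nabla f(\mathbf{Ax}^\star)$.

Our proof does not use these identities even implicitly, since both can fail under (A1)–(A2). Take $m=n=1$, $\mathbf A=1$, $f(z)=z^2/2$ and $\alpha=1$. Let $g$ equal $0$ on $\{-1,1\}$ and $+\infty$ elsewhere. Then $D(u)=-u^2/2-|u|$, so

$$
u^\star=0,\qquad D(u^\star)=0<\tfrac12=P(x^\star),\qquad f'(x^\star)=\pm1 .
$$

Theorem 4.1 still applies. For $(x,u)=(1,0)$ it gives the interval $[-1,0]$, which has $u^\star$ on its boundary. The theorem only locates $\mathbf u^\star$; we make no claim about screening primal variables in nonconvex problems.

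### 4.2. Dual upper bounds and proximal error bounds

Yamada and Yamada [12, Section 3] construct safe regions by combining the left inequality of (4.1) with an upper bound on $D$. Our proof follows this pattern. They assume that $f^*$ is strongly convex, and obtain the left inequality from the primal-dual optimality conditions.

Antil [1, Proposition 3.2 and (3.7)] proves the analogue of (1.1), and the resulting ball, for objectives $\frac1{2\tau}\|\cdot-\mathbf q\|^2+R(T\,\cdot)$ with $R$ closed, proper and convex. His argument splits the gap as in (4.1), and already uses a solution of only one of the two problems. It belongs to the tradition of the Prager–Synge hypercircle [9] and its generalizations [2].

To apply his result to (D), take $T=I$, $\mathbf q=\mathbf 0$, $\tau=1/\alpha$ and $R=-D-\frac\alpha2\|\cdot\|_2^2$. Convexity of $R$ is then (F1). His gap at the pair $(\mathbf u,-\alpha\mathbf v)$ equals

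$$
-D(\mathbf u)+\frac\alpha2\|\mathbf v\|_2^2+R^*(-\alpha\mathbf v)=\sup_{\mathbf w}\Big\{D(\mathbf w)+\frac\alpha2\|\mathbf w-\mathbf v\|_2^2\Big\}-D(\mathbf u),
$$

and bounding it by $\mathrm{GAP}(\mathbf x,\mathbf u)$ is exactly (F2). This route therefore leaves both facts to be proved.

### 4.3. Gradient steps and quadratic envelopes

Bounding an infimum by the value after one gradient step is a classical device, used for example to prove cocoercivity of the gradient [8, Theorem 2.1.5]. Descriptions of strong convexity by quadratics of fixed curvature are also well known, in generalized conjugacy [6] and in smooth convex interpolation [10]. We claim neither idea as new. Our contribution is to combine them in (1.2), so that the computation proving (F2) also proves (F1).

## 5. Conclusion

The safeness of the RYU ball follows from one gradient step on the Lagrangian and one concavity inequality along a segment. The center and radius are those of [11]. Convexity, closedness of $g$ and primal attainment can all be dropped from the hypotheses.

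## Appendix A. The descent lemma

We include the proof of this standard inequality for completeness.

**Lemma A.1.** *Under (A2), for all $\mathbf z,\mathbf h\in\mathbb R^m$,*

$$
f(\mathbf z+\mathbf h)\le f(\mathbf z)+\langle\nabla f(\mathbf z)\mid\mathbf h\rangle+\frac1{2\alpha}\|\mathbf h\|_2^2 .
$$

*Proof.* We have

$$
f(\mathbf z+\mathbf h)-f(\mathbf z)-\langle\nabla f(\mathbf z)\mid\mathbf h\rangle=\int_0^1\langle\nabla f(\mathbf z+s\mathbf h)-\nabla f(\mathbf z)\mid\mathbf h\rangle\,ds,
$$

and the integrand is at most $s\|\mathbf h\|_2^2/\alpha$. ∎

## Appendix B. Proofs related to the RYU ball

### B.1. Proof of Theorem 4.1

We use the following lemma, proved in Appendix B.2.

**Lemma B.1.** *Under (A1)–(A2), formula (1.2) holds for every $\mathbf w\in\mathbb R^m$.*

*Right inequality of (4.1).* Recall that $\mathbf v=-\nabla f(\mathbf{Ax})$. Choosing $(\mathbf y,\mathbf z)=(\mathbf x,\mathbf{Ax})$ in (1.2) gives

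$$
D(\mathbf w)\le P(\mathbf x)-\frac\alpha2\|\mathbf w-\mathbf v\|_2^2\qquad\text{for all }\mathbf w .
$$

The nonempty closed set $\{D\ge D(\mathbf u)\}$ is therefore bounded, so the upper semicontinuous function $D$ attains a finite maximum at some $\mathbf u^\star$. Now take $\mathbf w=\mathbf u^\star$.

*Left inequality of (4.1).* Let $E(\mathbf w)\triangleq D(\mathbf w)+\frac\alpha2\|\mathbf w-\mathbf u^\star\|_2^2$. When (1.2) is substituted for $D$, the terms in $\|\mathbf w\|_2^2$ cancel. Hence $E$ is an infimum of affine functions, and is concave. For $0<t<1$, concavity and the bound $D\le D(\mathbf u^\star)$ give

$$
(1-t)D(\mathbf u^\star)+tE(\mathbf u)\le E\big(\mathbf u^\star+t(\mathbf u-\mathbf u^\star)\big)\le D(\mathbf u^\star)+\frac{\alpha t^2}2\|\mathbf u-\mathbf u^\star\|_2^2 .
$$

Subtract $(1-t)D(\mathbf u^\star)$, divide by $t$ and let $t\to0$. This gives $E(\mathbf u)\le D(\mathbf u^\star)$, which is the left inequality. Since it holds for every $\mathbf u\in\operatorname{dom}(-D)$, the maximizer is unique.

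*The ball.* Since $\mathbf c_{\mathrm{RYU}}=(\mathbf u+\mathbf v)/2$, the parallelogram identity and (4.1) give

$$
\|\mathbf u^\star-\mathbf c_{\mathrm{RYU}}\|_2^2=\frac{\|\mathbf u^\star-\mathbf u\|_2^2+\|\mathbf u^\star-\mathbf v\|_2^2}{2}-\frac{\|\mathbf u-\mathbf v\|_2^2}{4}\le\frac{\mathrm{GAP}(\mathbf x,\mathbf u)}{\alpha}-\frac{\|\mathbf u-\mathbf v\|_2^2}{4}.
$$

The right-hand side is thus nonnegative, and it equals $r_{\mathrm{RYU}}^2$. ∎

### B.2. Proof of Lemma B.1

Fix $\mathbf y,\mathbf z,\mathbf w$ and let $\mathbf d\triangleq\mathbf w+\nabla f(\mathbf z)$. Lemma A.1 with $\mathbf h=-\alpha\mathbf d$ gives

$$
L(\mathbf y,\mathbf z-\alpha\mathbf d,\mathbf w)-L(\mathbf y,\mathbf z,\mathbf w)\le-\alpha\langle\nabla f(\mathbf z)+\mathbf w\mid\mathbf d\rangle+\frac\alpha2\|\mathbf d\|_2^2=-\frac\alpha2\|\mathbf d\|_2^2 .
$$

By (3.1), $D(\mathbf w)\le L(\mathbf y,\mathbf z-\alpha\mathbf d,\mathbf w)$. Hence

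$$
D(\mathbf w)\le L(\mathbf y,\mathbf z,\mathbf w)-\frac\alpha2\|\mathbf w+\nabla f(\mathbf z)\|_2^2\le L(\mathbf y,\mathbf z,\mathbf w).
$$

The infimum of the right-hand side over $(\mathbf y,\mathbf z)$ is $D(\mathbf w)$, so the same is true of the middle expression. ∎
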